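# A SHORT PROOF OF LOCAL CONVERGENCE FOR A FAMILY OF THREE-STEP SOLVERS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and George for a family of three-step methods near a regular zero, under their continuity conditions on the first Fréchet derivative. Once misprints in the statement are corrected, we obtain their radius and error bounds for every member of the family. We also obtain their uniqueness radius, for solutions joined to the given one by a segment in the domain. Examples show that the corrections and the segment condition cannot be omitted. The proof needs no auxiliary Newton step in the last substep, and shows that the terms produced by that step can be deleted from the error bound.

2020 *Mathematics Subject Classification*: 65J15, 47J25.

*Key words and phrases*: Banach space, three-step method, radius of convergence, Neumann series.

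## 1. Introduction

Let $\mathcal E_1,\mathcal E_2$ be Banach spaces, let $\Omega\subset\mathcal E_1$ be open, and let $F:\Omega\to\mathcal E_2$ be continuously Fréchet differentiable. To approximate a solution $x_*$ of

$$F(x)=0, \tag{1.1}$$

we consider the method

$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\big[a_1I+a_2(F'(y_n)^{-1}F'(x_n))^2\big]F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-(b_2F'(x_n)+b_3F'(y_n))^{-1}(F'(x_n)+b_1F'(y_n))F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1.2}$$

Here $a_1=\frac58$, $a_2=\frac38$, the real number $b_1\ne-1$ is arbitrary, $b_3=\frac12(5b_1+3)$ and $b_2=b_1-b_3+1$. In particular,

$$b_2+b_3=b_1+1\neq0,\qquad 1-b_2=b_3-b_1=\tfrac32(b_2+b_3). \tag{1.3}$$

To our knowledge this family is due to Behl, Sarría, González and Magreñán [2], as a sixth order solver for smooth systems in $\mathbb R^k$. Argyros and George [1, Theorem 2.1] gave a convergence radius, error bounds and a uniqueness region in Banach space from conditions on $F'$ alone. Their result covers, for instance, the real function $F(x)=x+\frac23|x|^{3/2}$, which has no second derivative at $x_*=0$.

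The longest computation in [1] concerns the last substep. A Newton step from $z_n$ is added and subtracted, so one must invert $F'(z_n)$, an operator that does not occur in (1.2), and then compare its inverse with $F'(x_n)^{-1}$. The same device is used for another method in the later paper [6]. For a unified treatment of three-step schemes see [5]. We know of no other proof of the theorem of [1].

We avoid this device. After normalizing $F'(x_*)=I$, we compare the last substep with $z_n-F(z_n)$. By (1.3), the comparison is a one-line identity, the same for all $b_1$. The inequality that controls $z_n-F(z_n)$ also gives uniqueness. The only tools are the fundamental theorem of calculus and the Neumann series.

The other ingredients are known. The normalization is the usual affine invariance [3]. The estimate of one Newton step and the uniqueness argument are standard (see [4, 7]). The factorization in the second substep, and the extraction of $F'(x_n)-F'(y_n)$ in the third, come from [1].

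Read literally, the statement in [1] is false. We prove it with the following four corrections, each of which the proof in [1] already uses.

1. The second substep ends with $F(x_n)$, as in [1, (2.21)], rather than $F(y_n)$.
2. Condition $(A_2)$ includes the inequality relating $w_0$ to $F'$, as in [1, (2.17)].
3. The function $p$ contains $|b_3|$, as in [1, (2.25)], rather than $b_3$.
4. Uniqueness concerns solutions joined to $x_*$ by a segment in $\Omega$; the proof in [1] integrates along that segment. This is no restriction if $\Omega$ is convex.

We also restore a missing inverse sign in $(A_3)$, and read the undefined letter $l$ in $p$ as $1$.

Section 2 contains the theorem and its proof. Section 3 gives an example where the proof yields a larger radius, and shows that none of the four corrections can be omitted.

## 2. Local convergence analysis

We first fix the scalar functions. Let $w_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $w_0(0)=0$, and suppose that $w_0(t)=1$ has a least positive solution $\rho_0$. Let $w,v:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing with $w(0)=0$. For $f\in\{w_0,w,v\}$ put

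$$\widehat f(t)=\int_0^1f(\theta t)\,d\theta=\int_0^1f((1-\theta)t)\,d\theta .$$

Then $\widehat f$ is nondecreasing and $f(0)\le\widehat f\le f$. With the abbreviations

$$\alpha=w_0(t),\qquad \beta=w_0(g_1(t)t),\qquad s=g_2(t)t,$$

define successively

$$\begin{aligned}
N(t)&=\frac{\widehat w(t)}{1-\alpha},\qquad\qquad g_1(t)=N(t)+\frac{\widehat v(t)}{3(1-\alpha)},\\
g_2(t)&=N(t)+\frac38\,\frac{(\alpha+\beta)\,(v(t)+v(g_1(t)t))\,\widehat v(t)}{(1-\alpha)(1-\beta)^2},\\
p(t)&=\frac{|b_2|\alpha+|b_3|\beta}{|b_2+b_3|},\\
g_3(t)&=\left[q(t)+\frac32\,\frac{(\alpha+\beta)\,\widehat v(s)}{(1-\alpha)(1-p(t))}\right]g_2(t).
\end{aligned}\tag{2.1}$$

Here $q$ is any nonnegative nondecreasing function, and $q=0$ is allowed. We call $r\in(0,\rho_0]$ *admissible* if these functions are defined on $[0,r)$ and

$$g_1(t)<1,\quad g_2(t)<1,\quad p(t)<1,\quad g_3(t)<1\qquad(0\le t<r). \tag{2.2}$$

On such an interval $\beta\le\alpha<1$, and all the functions in (2.1) are nondecreasing.

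These are the functions of [1] (for $g_1$ see also Remark 2.2(b)). Indeed, $|a_1-1|=\frac38$, and $|b_2-1|/|b_2+b_3|=\frac32$ by (1.3). In [1], the term $q(t)$ is formed from

$$N(s)\qquad\text{and}\qquad\frac{(\alpha+w_0(s))\,\widehat v(s)}{(1-\alpha)(1-w_0(s))}. \tag{2.3}$$

These two quantities are multiplied in the definition of $g_3$ there, but added in [1, (2.28)]. Both readings are covered here. The radius of [1] is admissible, because by its definition it does not exceed the first point at which any of $w_0,g_1,g_2,p,g_3$ equals $1$.

Write $S(x,\rho)$ and $\bar S(x,\rho)$ for the open and closed balls. The *conditions* (A) are as follows.

$(A_1)$ $F:\Omega\to\mathcal E_2$ is continuously differentiable, $x_*\in\Omega$, $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.

$(A_2)$ For all $x\in\Omega$,
$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w_0(\|x-x_*\|).$$

$(A_3)$ For all $x,y\in\Omega\cap S(x_*,\rho_0)$,
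$$\|F'(x_*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\qquad \|F'(x_*)^{-1}F'(x)\|\le v(\|x-x_*\|).$$

$(A_4)$ The number $r$ is admissible and $S(x_*,r)\subset\Omega$.

$(A_5)$ The number $\bar r\ge r$ satisfies $\widehat w_0(\bar r)<1$.

Put $\Omega_1=\Omega\cap\bar S(x_*,\bar r)$.

**THEOREM 2.1.** *Suppose that conditions* (A) *hold and that $x_0\in S(x_*,r)\setminus\{x_*\}$. Then method* (1.2) *is well defined, and $\{x_n\}$ stays in $S(x_*,r)$ and converges to $x_*$. With $t_n=\|x_n-x_*\|$, we have for all $n\geq 0$*

$$\|y_n-x_*\|\le g_1(t_n)t_n\le t_n<r, \tag{2.4}$$

$$\|z_n-x_*\|\le g_2(t_n)t_n\le t_n, \tag{2.5}$$

$$\|x_{n+1}-x_*\|\le g_3(t_n)t_n\le t_n. \tag{2.6}$$

*If $u\in\Omega_1$ solves* (1.1) *and the segment $[x_*,u]$ lies in $\Omega$, then $u=x_*$. In particular, $x_*$ is the only solution in $\Omega_1$ when $\Omega$ is convex or contains $\bar S(x_*,\bar r)$.*

*Proof.* Replacing $F$ by $u\mapsto F'(x_*)^{-1}F(x_*+u)$ preserves (A) and merely translates the iterates. So we may assume that $\mathcal E_2=\mathcal E_1$, $x_*=0$ and $F'(0)=I$. Then $(A_3)$ gives $v(0)\ge\|I\|=1$, so $\widehat v\ge1$.

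If $[0,u]\subset\Omega$, then $F(u)=\int_0^1F'(\theta u)u\,d\theta$. Hence $(A_2)$ gives

$$\|u-F(u)\|\le\widehat w_0(\|u\|)\|u\|, \tag{2.7}$$

and for $\|u\|<r$, condition $(A_3)$ gives

$$\|F'(u)u-F(u)\|\le\widehat w(\|u\|)\|u\|,\qquad\|F(u)\|\le\widehat v(\|u\|)\|u\|. \tag{2.8}$$

If $F(u)=0$ and $\|u\|\le\bar r$ in (2.7), then $(A_5)$ forces $u=0$. This proves the uniqueness assertion.

Recall that if $\|L-I\|\le\delta<1$, then $L$ has the inverse $\sum_{k\ge0}(I-L)^k$, so that

$$\|L^{-1}\|\le\frac1{1-\delta},\qquad\|L^{-1}-I\|\le\frac{\delta}{1-\delta}. \tag{2.9}$$

We follow one iteration $x\mapsto y\mapsto z\mapsto x^+$ from a point $x$ with $t=\|x\|<r$. The functions $N,p,g_j$ are evaluated at $t$.

*First substep.* The operator $A=F'(x)$ satisfies $\|A-I\|\le\alpha<1$, so it is invertible. By (2.8) and (2.9), the point $\nu=x-A^{-1}F(x)=A^{-1}(Ax-F(x))$ has norm at most $Nt$. Since $y=\frac13x+\frac23\nu$ and $\widehat v\ge1$,

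$$\|y\|\le\tfrac13(1+2N)\,t\le g_1t\le t. \tag{2.10}$$

*Second substep.* By (2.10), $B=F'(y)$ satisfies $\|B-I\|\le\beta<1$, so it is invertible. Factoring $(B^{-1}A)^2-I=(B^{-1}A-I)(B^{-1}A+I)$, we get

$$z=\nu-\tfrac38\,B^{-1}(A-B)\,B^{-1}(A+B)\,A^{-1}F(x).$$

Therefore

$$\|z\|\le Nt+\frac38\cdot\frac{\alpha+\beta}{1-\beta}\cdot\frac{v(t)+v(g_1t)}{1-\beta}\cdot\frac{\widehat v(t)\,t}{1-\alpha}=g_2t=s\le t.$$

*Third substep.* The operator $D=(b_2A+b_3B)/(b_2+b_3)$ satisfies $\|D-I\|\le p<1$, so it is invertible. Put $K=\frac32D^{-1}$ and $\kappa=\frac{3}{2(1-p)}$. By (2.9),

$$\|K\|\le\kappa,\qquad\|K-I\|\le\frac12+\frac32\cdot\frac p{1-p}=\kappa-1.$$

By (1.3), $(b_2A+b_3B)^{-1}(A+b_1B)=I+K(A-B)$. With $h=A^{-1}F(z)$ we thus have $x^+=z-h-K(A-B)h$, that is,

$$x^+=(z-F(z))-(K-I)(A-I)h+K(B-I)h. \tag{2.11}$$

Let $H=\widehat v(s)s/(1-\alpha)$. Then $\|h\|\le H$ by (2.8), and $\|z-F(z)\|\le\alpha s\le\alpha H$ by (2.7). So (2.11) yields

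$$\|x^+\|\le\big[\alpha+(\kappa-1)\alpha+\kappa\beta\big]H=\kappa(\alpha+\beta)H\le g_3t\le t.$$

By induction, all the iterates exist and satisfy (2.4)–(2.6). Since $t_n\le t_0$ and $g_3$ is nondecreasing, $t_n\le g_3(t_0)^nt_0\to0$. ∎

**REMARK 2.2.** (a) Identity (2.11) replaces the inversion of $F'(z_n)$, the Newton estimate at $z_n$, and the chain of identities [1, (2.27)]. Since $q=0$ is allowed, both quantities in (2.3) can be deleted from the error bound.

(b) The formula for $g_1$ was used only to know that $g_1$ is nondecreasing and $g_1\ge\frac13(1+2N)$. The theorem therefore holds for every $g_1$ with these two properties, with $g_2,p,g_3$ formed from it by (2.1). The definition of $g_1$ in [1] is printed with $\int_0^1v(\theta)\,d\theta$ in place of $\widehat v(t)$. As $v\ge1$, this reading is also covered whenever it is defined.

(c) In particular, one may take

$$g_1=\tfrac13(1+2N),\qquad q=0. \tag{2.12}$$

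This choice increases none of $g_1,g_2,p,g_3$, so every admissible radius remains admissible. Moreover, these functions are then continuous near $0$, with $g_1(0)=\frac13$ and $g_2(0)=p(0)=g_3(0)=0$. Hence an admissible radius exists without the assumption $v(0)<3$ of [1, (2.2)].

## 3. Numerical examples

In these examples $\mathcal E_1=\mathcal E_2=\mathbb R$ and $x_*=0$. Unless stated otherwise $b_1=-\frac13$, so that $b_2=0$ and $p=\beta$.

**EXAMPLE 3.1.** Let $F(x)=x+x^2/2$ on $\Omega=(-1,1)$, with $w_0(t)=w(t)=t$ and $v(t)=1+t$. The values at $t=\frac14$ are as follows.

| Functions | $g_1$ | $p$ | $g_2$ | $g_3$ |
|---|---|---|---|---|
| (2.1), any $q\ge0$ | $2/3$ | $1/6$ | $0.982\ldots$ | $>1.10$ |
| choice (2.12) | $4/9$ | $1/9$ | $0.773\ldots$ | $0.689\ldots$ |

Thus the radius of [1] is smaller than $\frac14$, whereas $r=\frac14$ is admissible for (2.12).

**EXAMPLE 3.2.** We omit the four corrections of Section 1 one at a time. In each case $r$ is the radius defined in [1], and the scalar equations defining it have solutions by the intermediate value theorem.

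(1) Let $F(x)=x$ on $\mathbb R$, with $w_0(t)=w(t)=t$ and $v=2$. With $F(y_n)$ in the second substep we get $z_0=\frac23x_0$. Since $g_2(t)\to0$ as $t\to0$, estimate (2.5) fails for small $x_0\neq0$.

(2) Let $F(x)=x+x^2/2$ on $\mathbb R$, with $w(t)=t$ and $v(t)=1+t$. Without the inequality in $(A_2)$ we could take $w_0(t)=t/2$ and $\bar r=2$. But then $\Omega_1$ contains the second solution $-2$.

(3) Let $F(x)=x+x^2/2$ on $(-1,1)$, with $w_0(t)=w(t)=t$ and $v=2$. Take $b_1=-1+(m+\frac52)^{-1}$ with $m>0$, so that $D=(m+1)A-mB$. With $b_3$ in place of $|b_3|$ we would have

$$p(t)=t+mt(1-g_1(t)),\qquad g_1(0)=\tfrac23.$$

As $m\to\infty$, $p(\tau/m)\to\tau/3$ uniformly for $0\le\tau\le4$, and $g_2,g_3\to0$ uniformly on $[0,2/m]$. Hence $2/m<r<4/m$ for large $m$. However, $D=1+x+\frac23mF(x)/F'(x)$ equals $1$ at $x=0$, and its value at $x=-2/m$ tends to $-\frac13$. So for large $m$ it vanishes at some $x_0\in(-r,0)$, and $x_1$ is undefined.

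(4) Let $\Omega=(-1,1)\cup(1,2)$, with $F(x)=x$ on the first interval and $F(x)=x-\frac32$ on the second. Conditions (A) hold with $w_0(t)=w(t)=t$, $v=2$ and $\bar r=\frac32$; here $r\le\frac29$. Yet $\frac32$ is a second solution in $\Omega_1$.
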